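\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{cor}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\icx}{\preceq_{\mathrm{icx}}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Score Contraction in Equivariant Conformal Prediction\\
without conditioning on orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a pretrained predictor over a symmetry group of the data contracts its
nonconformity score in increasing convex order. Bousias, Lindemann and Pappas proved
this by identifying a symmetrized score with a conditional expectation on orbits and
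applying Jensen's inequality twice. We give a three-line proof with one inequality
and no conditioning. The test function is absorbed into the score, after which the
classical risk calculation for averaged estimators applies. Invariance of the Haar
measure is never used, so the theorem extends to arbitrary averaging measures,
including the Monte Carlo averages used in practice. We also derive the contraction
of conditional value at risk (CVaR) and of set volume, and correct an upper bound on
the gain.
\end{abstract}

\section{Introduction}

Conformal prediction turns the errors of a trained model on held-out data into
prediction sets with guaranteed coverage \cite{vovk,lei}. The size of those sets is
governed by the upper tail of the error distribution. One way to improve a frozen
model is to aggregate its predictions over transformed copies of the input
\cite{shanmugam,tahmasebi}. Equivariant conformal prediction (eCP), due to Bousias,
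Lindemann and Pappas \cite{ecp}, averages over a compact group that preserves the
data distribution. Their main result \cite[Thm.~2]{ecp} is that this contracts every
convex invariant score in increasing convex order.

Their proof, the only one of this statement that we know of, has four stages. It
introduces a symmetrized score and shows it to be invariant \cite[Lemma~1]{ecp}. It
identifies that score with a conditional expectation given the orbit of the sample
\cite[Lemma~2]{ecp}. It compares the averaged predictor with the symmetrized score by
Jensen's inequality. Finally, it compares the symmetrized score with the original one
by the conditional Jensen inequality. The second stage is the longest and the most
delicate, since an orbit typically has probability zero. The same view of orbit
averages appears in the theory of data augmentation \cite{chen}.

A more direct calculation has long been used for \emph{mean} losses. That group
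averaging does not increase a convex invariant risk is classical in decision theory
\cite{lehmann}; see \cite[Thm.~4.1]{gupta} for a minimax version and
\cite{lyle,elesedy,beck} for versions in learning theory. The same step shows that an
ensemble of identically distributed predictors is no worse than one of its members
\cite{mattei}, and it gives second-order dominance for averages of p-values
\cite{ramdas}. Closest of all, \cite[Lemma~4]{ecp} itself uses it for exponential
test functions.

We claim no novelty for that calculation. Our observation is that convex invariant
scores are closed under composition with increasing convex functions. The calculation
for means therefore already proves the whole stochastic ordering, and the orbit
machinery can be deleted.

\noindent\textbf{Contributions}:
\begin{enumerate}
\item We prove \cite[Thm.~2]{ecp} in full, using a strict subset of the tools of the
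original proof and none of its lemmas.
\item The same three lines cover every probability measure on the group, and hence
the sampled predictor of \cite[Algorithm~1]{ecp}.
\item We obtain CVaR and volume contraction from one corollary, which also replaces
an incorrect upper bound in \cite[Thm.~3]{ecp}.
\end{enumerate}

\section{Preliminaries}

\subsection{Group Actions \& Averaged Predictors}

Let $\X$ be a measurable space and $\Y$ a convex Borel subset of $\R^d$. More general
output spaces are treated in Appendix~I. A measurable group $G$ acts on $\X$ by
$\phi_g$ and on $\Y$ by $\psi_g$, and both actions are jointly measurable. The
pretrained model is a fixed measurable map $f:\X\to\Y$.

\begin{definition}[Averaged predictor]
For $g\in G$ and a probability measure $\mu$ on $G$, put
\[
f_g:=\psi_g\circ f\circ\phi_{g^{-1}},\qquad
f^\mu(x):=\int_G f_g(x)\,d\mu(g).
\]
When $G$ is compact with Haar probability measure $\mu_G$, write $f^G:=f^{\mu_G}$.
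This is the predictor of \cite{ecp}.
\end{definition}

As in \cite{ecp}, the integral is presumed to exist. It does, for example, if $\mu$
has finite support, or if $f$ is bounded and $\psi$ is a continuous representation of
a compact group.

We use two textbook facts. One is Tonelli's theorem: integrals against two
probability measures may be interchanged when the integrand is jointly measurable and
bounded below. The other is the following, whose proof is recalled in Appendix~II.

\begin{lemma}[Jensen's inequality]\label{lem:jensen}
Let $W$ be an integrable $\Y$-valued random vector, and let $c:\Y\to\R$ be
measurable, convex and bounded below. Then $\E W\in\Y$ and $c(\E W)\le\E\,c(W)$.
\end{lemma}

\subsection{Conformal Prediction}

A nonconformity score is a measurable map $s:\Y\times\Y\to\R_{\ge0}$. For a predictor
$h$ and a sample $(X,Y)\sim P$, write
\[
S_h:=s(h(X),Y).
\]
Let $T_1,\dots,T_{n+1}$ be the scores of $n$ calibration samples and one test sample,
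assumed exchangeable. For $\alpha\in(0,1)$ let $k=\lceil(n+1)(1-\alpha)\rceil$, and
let $q$ be the $k$-th smallest calibration score, with $q=\infty$ if $k=n+1$. The
split conformal set is $\{y:s(h(x),y)\le q\}$.

Coverage follows from the standard rank argument \cite{vovk,lei}. Call an index $i$
low if fewer than $k$ scores are strictly below $T_i$. At least $k$ indices are low,
and all indices are equally likely to be low. Index $n+1$ is low exactly when
$T_{n+1}\le q$, so this event has probability at least $k/(n+1)\ge1-\alpha$. The
argument applies to any fixed real function of the samples, so it includes
\cite[Thm.~1]{ecp}. Symmetry matters only for the size of the set.

\section{Score Contraction via Averaged Predictors}

\begin{assumption}\label{as:data}
For every $g\in G$, the pair $(\phi_g(X),\psi_g(Y))$ has the same law as $(X,Y)$.
\end{assumption}

\begin{assumption}\label{as:score}
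The score $s$ is convex in its first argument, and
$s(\psi_g(a),\psi_g(y))=s(a,y)$ for all $g\in G$ and $a,y\in\Y$.
\end{assumption}

Assumption~\ref{as:data} follows from the group exchangeability required in
\cite[Thm.~2]{ecp} by looking at a single sample. Assumption~\ref{as:score} is the
hypothesis on the score made there.

\begin{definition}[Increasing convex order]
For nonnegative random variables, $U\icx V$ means that $\E\,\nu(U)\le\E\,\nu(V)$ for
every nondecreasing convex $\nu:\R\to\R$. The value $+\infty$ is allowed.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:score}, for every probability measure
$\mu$ on $G$,
\[
S_{f^\mu}\icx S_f .
\]
In particular, $S_{f^G}\icx S_f$ when $G$ is compact.
\end{theorem}

\begin{proof}
Let $\nu$ be nondecreasing and convex. Then $\ell:=\nu\circ s$ is invariant, convex
in its first argument, and bounded below by $\nu(0)$. Hence
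\begin{align}
\E\,\ell\big(f^\mu(X),Y\big)
&\le \E\int_G \ell\big(f_g(X),Y\big)\,d\mu(g)\label{eq:1}\\
&=\int_G \E\,\ell\big(f(\phi_{g^{-1}}X),\psi_{g^{-1}}Y\big)\,d\mu(g)\label{eq:2}\\
&=\E\,\ell\big(f(X),Y\big).\label{eq:3}
\end{align}
Here \eqref{eq:1} is Jensen's inequality at each value of $(X,Y)$, \eqref{eq:2} is
Tonelli's theorem and the invariance of $\ell$, and \eqref{eq:3} is
Assumption~\ref{as:data}.
\end{proof}

The saving comes from the order of integration. Integrating over $g$ first produces a
new random variable, the symmetrized score, which must then be related to $S_f$.
Integrating over the data first produces a number that does not depend on $g$.
Table~\ref{tab} lists what drops out.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Ingredient & Proof in \cite{ecp} & Above\\
\midrule
Jensen's inequality on $\Y$ & yes & yes\\
Interchange of integrals & yes & yes\\
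Auxiliary symmetrized score & yes & no\\
Invariance of Haar measure & yes & no\\
Conditioning on orbits & yes & no\\
Conditional Jensen inequality & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab}
\end{table}

The freedom in $\mu$ has a practical use. For a continuous group,
\cite[Algorithm~1]{ecp} draws $g_1,\dots,g_m$ and calibrates with
$\frac1m\sum_jf_{g_j}$. This predictor need not be equivariant, and the corresponding
average of scores need not be a conditional expectation on orbits.
Theorem~\ref{thm:main} with $\mu=\frac1m\sum_j\delta_{g_j}$ still gives the ordering
for every fixed draw and every $m$, with no approximation error.

Taking $\nu(t)=e^{\lambda t}$ with $\lambda\ge0$ orders the moment generating
functions. Multiplying by $e^{-\lambda r}$ and minimizing over $\lambda$ then orders
the Chernoff bounds at each threshold $r$, as in \cite[Thm.~4]{ecp}.

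\section{Shrinkage of Tail Quantiles and Conformal Sets}

Let $Q_h(u):=\inf\{t:P(S_h\le t)\ge u\}$ for $u\in(0,1)$, and let
$t_+:=\max\{t,0\}$.

\begin{cor}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, let $\nu$ be nondecreasing and convex with
$\E\,\nu(S_f)<\infty$. For every $p\in[0,1)$,
\begin{align*}
0&\le\int_p^1\big[\nu(Q_f(u))-\nu(Q_{f^\mu}(u))\big]\,du\\
&\le\E\big(\nu(S_f)-\nu(S_{f^\mu})\big)_+ .
\end{align*}
\end{cor}

The proof is in Appendix~II. Put
$\CVaR_p(S_h):=\frac1{1-p}\int_p^1Q_h(u)\,du$. If $S_f$ is integrable, the choice
$\nu(t)=t$ gives
\begin{equation}\label{eq:cvar}
0\le\CVaR_p(S_f)-\CVaR_p(S_{f^\mu})\le\frac{\E(S_f-S_{f^\mu})_+}{1-p}.
\end{equation}
The lower bound is that of \cite[Thm.~3]{ecp}. The upper bound is stated there
without the positive part, and Section~\ref{sec:counter} shows that it fails in that
form.

Now let $\Y=\R^d$ and $s(a,y)=\|a-y\|$ for an invariant norm whose unit ball has
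volume $\kappa$. The population conformal set $C^h_u$ at level $u$ is a ball of
volume $\kappa\,Q_h(u)^d$. If $\E S_f^d<\infty$, the choice $\nu(t)=\kappa t_+^d$ and
$p=1-\alpha$ gives
\[
\E_{u\sim U(1-\alpha,1)}\big[\mathrm{Vol}(C_u^{f^\mu})\big]
\le\E_{u\sim U(1-\alpha,1)}\big[\mathrm{Vol}(C_u^{f})\big].
\]
This is the volume contraction of \cite[Sec.~IV]{ecp}.

\section{Examples}

In this section $G$ acts trivially on $\Y$, and $Y=0$.

\subsection{The remaining steps are cases of the theorem}\label{sec:steps}

Let $G=\X=\R/\mathbb{Z}$ act on itself by translation, let $X$ be uniform, and let
$s(a,y)=c(a)$ for a convex $c:\R^d\to\R_{\ge0}$. Then $f^G\equiv\E f(X)$, and the
theorem with $\nu(t)=t$ reads
\[
c(\E f(X))\le\E\,c(f(X)).
\]
Every bounded random vector has the law of some $f(X)$, so this is Jensen's inequality
for such vectors.

Next take any compact $G$ and any $X$ with invariant law, and let $\Y=[0,1]$. The
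theorem for the two scores $s(a,y)=a$ and $s(a,y)=1-a$ gives
\[
\E\int_Gf(\phi_{g^{-1}}X)\,d\mu_G(g)=\E f(X).
\]
This is the identity behind \eqref{eq:2}--\eqref{eq:3}. Thus any proof of
\cite[Thm.~2]{ecp} also establishes the bounded case of both facts that we use.

\subsection{The positive part in \eqref{eq:cvar} is needed}\label{sec:counter}

Let $G=\{\pm1\}$ act on $\X=[-1,1]$ by multiplication, with $X$ uniform. Take
$\Y=\R$, $s(a,y)=|a-y|$ and $f(x)=1+x$. Independent copies of $(X,Y)$ satisfy the
exchangeability hypothesis of \cite{ecp}. Here $S_f$ is uniform on $[0,2]$ and
$S_{f^G}\equiv1$. Therefore
\[
\E[S_f-S_{f^G}]=0,\qquad \CVaR_p(S_f)-\CVaR_p(S_{f^G})=p .
\]
So no multiple of the mean gain bounds the gain in CVaR. The same holds for the gain
in volume, since here the volume of a set is twice its radius. On the other hand
$\E(S_f-S_{f^G})_+=1/4$, so the upper bound in \eqref{eq:cvar} is attained at
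$p=1/2$.

\section{Future work \& Limitations}

The simplification is relative to the existing proof of the stochastic ordering. We
have not shortened the classical calculation for mean risk, and a reader who regards
its application to $\nu\circ s$ as folklore will find that our proof matches that
argument. Section~\ref{sec:steps} suggests that little is left to remove, but it is
not a lower bound on the length of a proof.

As in \cite{ecp}, the volume statement concerns population quantiles averaged over
levels. A single quantile can grow: in Section~\ref{sec:counter},
$Q_{f^G}(u)=1>2u=Q_f(u)$ for $u<1/2$. Conditions for shrinkage at a prescribed level,
and versions for approximately invariant data, are not addressed here.

\section*{APPENDIX I - General outputs and signed scores}

The linear structure of $\Y$ is left implicit in \cite{ecp}. It enters our proof only
through \eqref{eq:1}. Suppose that $\Y$ is a closed convex subset of a separable
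Banach space, that integrals are Bochner integrals, and that $s(\cdot,y)$ is lower
semicontinuous. Then $\ell(\cdot,y)$ is lower semicontinuous as well. The proof of
Lemma~\ref{lem:jensen} below covers this case, so the proof of
Theorem~\ref{thm:main} is unchanged.

In fact, \eqref{eq:1} holds in any setting where the inequality used in \cite{ecp},
\[
t_0:=s(f^\mu(x),y)\le\int_Gs(f_g(x),y)\,d\mu(g),
\]
is valid. Choose $\beta\ge0$ with $\nu(t)\ge\nu(t_0)+\beta(t-t_0)$ for all $t$,
substitute $t=s(f_g(x),y)$, and integrate over $g$.

Nonnegativity of $s$, which is part of \cite[Assumption~2]{ecp}, served only to bound
$\ell$ below. For signed integrable scores, run \eqref{eq:1}--\eqref{eq:3} with
$\max\{\nu,-j\}$ in place of $\nu$ and let $j\to\infty$. Monotone convergence applies
if $\E\,\nu(S_f)<\infty$, and otherwise there is nothing to prove.

\section*{APPENDIX II - Proofs}

\begin{proof}[Proof of Lemma \ref{lem:jensen}]
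We follow the standard argument; see \cite[Ch.~2]{ferguson}. Let $V$ be integrable
with values in a convex set $K$, and let $v=\E V$. We claim that $v\in K$ if $K$ is
closed or finite-dimensional.

If $K$ is closed, then $v$ lies in every closed half-space containing $K$, and hence
in $K$. If $K$ is finite-dimensional, let $A$ be an affine subspace of least dimension
that contains $V$ almost surely. Then $v\in A$. If $v\notin K$, separation within $A$
gives a nonconstant affine function $L$ on $A$ with $L(v)=0$ and $L\ge0$ on $K\cap A$.
Since $\E L(V)=0$, we get $L(V)=0$ almost surely, contradicting the choice of $A$.

The claim with $K=\Y$ gives $\E W\in\Y$. If $\E\,c(W)=\infty$ the inequality is
trivial. Otherwise apply the claim to $V=(W,c(W))$ and the epigraph of $c$, which is
closed in the Banach setting of Appendix~I.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
We use the usual passage from stop-loss functions to tail integrals; see
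\cite[Ch.~4]{shaked}. Put $A=\nu(S_f)$ and $B=\nu(S_{f^\mu})$. Both are bounded below,
and both are integrable by the hypothesis and Theorem~\ref{thm:main}. The functions
$a=\nu\circ Q_f$ and $b=\nu\circ Q_{f^\mu}$ are nondecreasing. Under Lebesgue measure
on $(0,1)$ they have the laws of $A$ and $B$.

Let $p\in(0,1)$ and $t=a(p)$. Theorem~\ref{thm:main} with the test function
$(\nu-t)_+$ gives
\[
\int_p^1(b-t)\le\E(B-t)_+\le\E(A-t)_+=\int_p^1(a-t),
\]
which is the lower bound. With $t=b(p)$ instead,
\begin{align*}
\int_p^1(a-t)&\le\E(A-t)_+\le\E(B-t)_++\E(A-B)_+\\
&=\int_p^1(b-t)+\E(A-B)_+,
\end{align*}
which is the upper bound. The case $p=0$ follows by letting $p\downarrow0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a
Random World}. Springer, 2005.

\bibitem{lei} J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman,
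``Distribution-free predictive inference for regression,'' \emph{J. Amer. Statist.
Assoc.}, vol.~113, 2018.

\bibitem{shanmugam} D.~Shanmugam \emph{et al.}, ``Test-time augmentation improves
efficiency in conformal prediction,'' arXiv:2505.22764, 2025.

\bibitem{tahmasebi} B.~Tahmasebi and M.~Weber, ``Test-time symmetrization: Scaling
laws for model-agnostic learning under structure,'' arXiv:2611.24032, 2026.

\bibitem{ecp} N.~Bousias, L.~Lindemann, and G.~Pappas, ``eCP: Equivariant conformal
prediction with pre-trained models,'' arXiv:2602.03986, 2026.

\bibitem{chen} S.~Chen, E.~Dobriban, and J.~H. Lee, ``A group-theoretic framework for
data augmentation,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\bibitem{lehmann} E.~L. Lehmann and G.~Casella, \emph{Theory of Point Estimation},
2nd~ed. Springer, 1998.

\bibitem{gupta} K.~Gupta, A.~S. Suggala, A.~Prasad, P.~Netrapalli, and P.~Ravikumar,
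``Learning minimax estimators via online learning,'' arXiv:2006.11430, 2020.

\bibitem{lyle} C.~Lyle, M.~van~der Wilk, M.~Kwiatkowska, Y.~Gal, and B.~Bloem-Reddy,
``On the benefits of invariance in neural networks,'' arXiv:2005.00178, 2020.

\bibitem{elesedy} B.~Elesedy and S.~Zaidi, ``Provably strict generalisation benefit
for equivariant models,'' in \emph{Proc. ICML}, PMLR 139, pp.~2959--2969, 2021.

\bibitem{beck} A.~Beck and P.~Ochs, ``Symmetries in PAC-Bayesian learning,''
arXiv:2510.17303, 2025.

\bibitem{mattei} P.-A. Mattei and D.~Garreau, ``Are ensembles getting better all the
time?,'' \emph{J. Mach. Learn. Res.}, vol.~26, 2025.

\bibitem{ramdas} A.~Ramdas and R.~Wang, ``Hypothesis testing with e-values,''
arXiv:2410.23614, 2024.

\bibitem{ferguson} T.~S. Ferguson, \emph{Mathematical Statistics: A Decision Theoretic
Approach}. Academic Press, 1967.

\bibitem{shaked} M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. Springer,
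2007.

\end{thebibliography}
\end{document}
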